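# Puncturing $N^{1/2+\epsilon}$ Bits Can Make a Polar Code Fail on a Better Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the robustness of polar codes over binary symmetric channels (BSCs), proposed by Alsan, can extend. The information set and the successive cancellation decoder are both designed for BSC$(q)$. For every $q\in(0,1/2)$ we find an interval of crossover probabilities $p<q$ with the following property. Puncturing at most $N^{1/2+\epsilon}$ suitably chosen bits leaves the code capacity achieving over BSC$(q)$, but drives its block error probability over BSC$(p)$ to one at every positive rate below the design capacity. For a suitable larger kernel, the same failure occurs without puncturing. With $\theta=q/(1-q)$, the interval contains every $p<q$ with $p/(1-p)>8\theta^2$. If instead $p/(1-p)\le\theta^2$, the design Bhattacharyya bounds of Arıkan's construction remain valid under every puncturing pattern.

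**Index Terms.** Mismatched decoding, polar codes, puncturing, robustness.

## I. Introduction

Arıkan's polar codes [1] achieve the capacity of symmetric binary-input channels under successive cancellation (SC) decoding. The channel enters the design twice: it determines the information set, and it determines the likelihood ratios supplied to the decoder. If the decoder knows the true channel $W$, an information set designed for $V$ is safe whenever $W$ is less noisy than $V$ [2], [3].

Alsan [4] considered the harder case in which the decoder also uses $V$. She proposed three conditions on the sign of the log-likelihood ratio, to be propagated through the polar transformations one step at a time. Her main application was that the code designed for a BSC works over every better BSC.

Those conditions cannot suffice in general. Let $V$ be an equal mixture of two different BSCs, with the state revealed to the receiver and both crossover probabilities in $(0,1/2)$. Let $W$ use the average of the two crossover probabilities in both states. The conditions of [4, Theorem 1] hold, yet $I(W)<I(V)$, so the conclusion would contradict the converse to the coding theorem.

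The statement about BSCs therefore needs a separate argument. Alsan's thesis [5, Sec. 8.4] poses it as a question, and the simulations discussed in [6] support it. The achievability results of [6], [7] allow the information set to depend on the true channel.

We show that the statement fails under two standard extensions of polar coding. The first is puncturing, which is used to obtain arbitrary block lengths and is compatible with achieving capacity [8]. The second is the use of larger kernels [9]. In both examples the true channel is an ordinary BSC that is strictly better than the design channel, and the design channel can be any BSC$(q)$ with $0<q<1/2$. We also bound the range of channels and the number of punctures for which the first example can exist. For unpunctured codes with Arıkan's kernel, we prove Alsan's statement when $p/(1-p)\le(q/(1-q))^2$ and leave the remaining range open.

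Section II fixes notation, Section III gives the results, and Section IV discusses them.

## II. Preliminaries

Throughout, $W=\mathrm{BSC}(p)$ and $V=\mathrm{BSC}(q)$ with $0<p<q<1/2$. We set $\theta=q/(1-q)$ and $a=\ln(1/\theta)$. By symmetry we may assume that all inputs, including frozen ones, are zero.

A decoder message is described by its likelihood ratio $L$ of $1$ against $0$, or equivalently by

$$\Lambda=-\ln L,\qquad \Delta=\tanh\frac{\Lambda}{2}=\frac{1-L}{1+L}.$$

A transmitted position gives a *channel message*, equal to $\Lambda=a$ if the bit is received correctly and $\Lambda=-a$ otherwise. A punctured position gives $\Lambda=0$. We write $\mathbb P_W,\mathbb E_W$ when the noise comes from $W$, and likewise for $V$. The messages themselves are always computed for $V$.

The minus and plus transformations combine two independent messages by

$$\Delta^-=\Delta_1\Delta_2,\qquad \Lambda^+=\Lambda_1+\Lambda_2. \tag{1}$$

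A *block* is a pair $B=(s,P)$, where $s\in\{-,+\}^n$ indexes a synthetic channel and $P\subseteq\{1,\dots,N\}$, $N=2^n$, is the set of punctured positions. Its message is computed on a complete binary tree over the $N$ positions, using the sign $s_v$ at height $v$. This is the message of the SC decoder when all earlier bits are known. We define

$$Pe(B)=\mathbb P_W[\Lambda<0]+\tfrac12\mathbb P_W[\Lambda=0],\qquad Z(B)=\mathbb E_V\sqrt L=\mathbb E_V\sqrt{1-\Delta^2}.$$

Thus $Z(B)$ is the Bhattacharyya parameter of the synthetic design channel. Enlarging $P$ degrades that channel and cannot decrease $Z$. For two possibly different inputs, the standard relations [1], [10] are

$$Z^+=Z_1Z_2,\qquad \sqrt{Z_1^2+Z_2^2-Z_1^2Z_2^2}\ \le\ Z^-\le\ Z_1+Z_2-Z_1Z_2. \tag{2}$$

We also use the following result of Arıkan and Telatar [11]: for every $\beta\in(0,1/2)$,

$$\frac1N\,\#\{s: Z(s,\emptyset)\le 2^{-N^\beta}\}\to I(V). \tag{3}$$

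Given $P$ and $R$, the information set $\mathcal A$ consists of the $\lfloor NR\rfloor$ indices with the smallest $Z(s,P)$. The design therefore takes the puncturing into account. Let $Pe(W,V,P,R)$ be the block error probability of this code over $W$, with SC decoding for $V$. The usual union bound gives

$$Pe(W,V,P,R)\le\sum_{s\in\mathcal A}Pe(s,P),\qquad Pe(V,V,P,R)\le\sum_{s\in\mathcal A}Z(s,P). \tag{4}$$

In the other direction, correct decoding requires $\Lambda(s,P)\ge0$ for all $s\in\mathcal A$.

## III. Results

Our main result is the following.

**Theorem 1.** *For every $q\in(0,1/2)$ there is $p_0\in(0,q)$, with $p_0/(1-p_0)\le8\theta^2$, for which the following holds. For every $p\in(p_0,q)$ and $\epsilon>0$ there are sets $P_N$ with $|P_N|\le N^{1/2+\epsilon}$ such that, for every $R\in(0,I(V))$,*

$$Pe(V,V,P_N,R)\to0\qquad\text{and}\qquad Pe(W,V,P_N,R)\to1 .$$

The proof has two ingredients. The first is a form of the known fact that SC decoding of a rate-one subcode amounts to hard decisions [12]. It is proved in the Appendix.

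**Lemma 1.** *Apply (1) to $2^v$ messages along each string $\tau\in\{-,+\}^v$. If all $2^v$ results satisfy $\Lambda\ge0$, then so do all the inputs.*

The second is a block that is extremely reliable under $V$ and behaves like a fair coin under $W$.

**Theorem 2.** *For every $q\in(0,1/2)$ there is $p_0\in(0,q)$, with $p_0/(1-p_0)\le8\theta^2$, for which the following holds. Let $p\in(p_0,q)$ and $\gamma\in(0,1)$. There are a fixed block $B$ and, for all large $j$, integers $k=k(j)$ with $2^k\le j$, such that the block $C_j$ obtained from copies of $B$ by $k$ minus steps followed by $j$ plus steps satisfies*

$$Z(C_j)\le\exp\big(-2^{(1-\gamma)j}\big),\qquad \lim_{j\to\infty}\mathbb P_W[\Lambda(C_j)<0]=\tfrac12 .$$

We first deduce Theorem 1, and then prove Theorem 2 in Section III-A.

*Proof of Theorem 1.* We may assume $\epsilon<1/4$. Apply Theorem 2 with $\gamma=\epsilon/4$ and $j=\lceil(1+\epsilon)n/2\rceil$. Let $\sigma$ be the sign string of $C_j$ and let $m$ be its length. Then $2^m=O(nN^{(1+\epsilon)/2})$.

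Divide the positions into consecutive segments of length $2^m$. Puncture each of the first $n$ segments as in $C_j$, and puncture nothing else. For large $N$, this set $P_N$ lies within the first $N^{1/2+\epsilon}$ positions. For the finitely many smaller $N$, take $P_N=\emptyset$.

*Reliability over $V$.* Fix $u$ with $(1-2^{-u})I(V)>R$. For large $N$, all punctures lie in the first of the $2^u$ segments of length $N/2^u$.

Write $s=s'\tau$ with $|\tau|=u$, and let $z=Z(s',\emptyset)$. By (2), a subtree that is $v$ levels above these segments and avoids the first one has $Z\le2^vz$. The subtree containing the first segment obeys the same bound from the first plus sign of $\tau$ onward. Hence $Z(s,P_N)\le2^uz$ unless $\tau$ consists only of minus signs.

By (3), more than $NR$ indices therefore have $Z(s,P_N)\le 2^u2^{-(N/2^u)^{1/3}}$. The first limit follows from (4).

*Failure over $W$.* With the string $\sigma$, every segment of length $2^m$ has parameter at most $Z(C_j)$. Moreover $(1-\gamma)j\ge(1/2+\epsilon/3)n$. So for large $N$ and every $\tau\in\{-,+\}^{n-m}$, (2) gives

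$$Z(\sigma\tau,P_N)\le N\exp(-N^{1/2+\epsilon/3})\le\exp(-N^{1/2+\epsilon/4}). \tag{5}$$

On the other hand, if $s$ has $w$ plus signs, then $Z(s,P_N)\ge Z(s,\emptyset)\ge Z(V)^{2^w}$. An index can meet the bound in (5) only if $w\ge(1/2+\epsilon/4)n-O(1)$, and there are $o(N)$ such indices. Since $R>0$, all indices $\sigma\tau$ belong to $\mathcal A$ for large $N$.

By Lemma 1, correct decoding requires every segment to have a nonnegative message. The first $n$ of these messages are independent copies of $\Lambda(C_j)$. The probability of correct decoding is thus at most $(1/2+o(1))^n$. ∎

### A. Proof of Theorem 2

A *network* is a finite expression formed from independent channel messages by the two operations in (1). Its tree need not be balanced, and operations at the same height may differ. We define $Z$ for networks as for blocks, and (2) still holds.

We will build a network that behaves under $W$ like centered Gaussian noise of large variance. The decoder then gives large weight to a message whose sign is nearly random. The first proposition allows us to transfer such a construction to blocks. Its proof is in the Appendix.

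**Proposition 1.** *For every network there is a sequence of blocks whose messages converge in distribution to that of the network, under both $W$ and $V$. In particular, their parameters $Z$ converge to that of the network.*

Under $V$, every message satisfies $\mathbb E_V\Delta=\mathbb E_V\Delta^2$. Under $W$, a single channel message satisfies $\mathbb E_W\Delta>\mathbb E_W\Delta^2$, because the decoder underestimates its reliability. The key point is that a network can reverse this inequality.

**Proposition 2.** *For every $q\in(0,1/2)$ there is $p_0\in(0,q)$, with $p_0/(1-p_0)\le8\theta^2$, such that for every $p\in(p_0,q)$ some network satisfies $|\mathbb E_W\Delta|<\mathbb E_W\Delta^2$.*

*Proof.* We first show that, under $W$, networks can approximate any constant $\Lambda=y>0$. Combine $K$ channel messages by minus operations. The result is $\pm a_K$, where $a_K=2\operatorname{artanh}((1-2q)^K)$, and its mean is $a_K(1-2p)^K$. Add

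$$\left\lceil \frac{y}{a_K(1-2p)^K}\right\rceil$$

independent copies. As $K\to\infty$, the mean of the sum tends to $y$. Its variance is $O\big(((1-2q)/(1-2p))^K\big)$, which tends to zero because $p<q$.

It therefore suffices to obtain the strict inequality for $\Lambda=y+S$, where $y>0$ and $S$ is a sum of channel messages. We have $\mathbb P_W[S=x]\ge\mathbb P_W[S=-x]$ for $x>0$, so $\mathbb E_W\Delta\ge0$. It remains to arrange $\mathbb E_W[\Delta-\Delta^2]<0$. Note that

$$\Delta-\Delta^2=\frac{2L(1-L)}{(1+L)^2}=e^{-\Lambda/2}\varphi(\Lambda),\qquad \varphi(x)=\frac{\sinh(x/2)}{\cosh^2(x/2)}. \tag{6}$$

*Case $\theta<1/8$.* Define $p_0$ by $p_0/(1-p_0)=8\theta^2$, so that $p_0<q$. Let $S$ be one channel message and take $e^{-y}=3\theta$. Then $L=3\theta^2$ with probability $1-p$, and $L=3$ with probability $p$. For $p>p_0$, (6) gives

$$\mathbb E_W[\Delta-\Delta^2]<6\theta^2(1-p)-\tfrac34p<0 .$$

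*Case $\theta\ge1/8$.* Consider the lattice sum

$$\Phi(y)=\sum_{i\in\mathbb Z}\varphi(y+2ia).$$

It is odd and $2a$-periodic. Since $\varphi$ decays exponentially in the real direction, the series defines a meromorphic function on $\mathbb C$. Only the term $i=0$ has a pole at $y=\pi\sqrt{-1}$, so $\Phi$ has a pole there. Hence $\Phi$ does not vanish identically on the real line. By oddness and periodicity, $\Phi(y)<0$ for some $y>0$.

Let $S$ be the sum of $2r$ channel messages. Under $V$,

$$\mathbb P_V[S=2ia]=\binom{2r}{r+i}(q(1-q))^re^{ia}.$$

So (6) gives

$$\mathbb E_V[\Delta-\Delta^2]=e^{-y/2}(q(1-q))^r\sum_i\binom{2r}{r+i}\varphi(y+2ia).$$

After division by $\binom{2r}{r}$, the last sum tends to $\Phi(y)$ by dominated convergence. Fix $r$ for which it is negative.

For these $r$ and $y$, the expectation $\mathbb E_W[\Delta-\Delta^2]$ is continuous in $p$ and negative at $p=q$. It is therefore negative on some interval $(p_0,q)$. Finally, $p_0/(1-p_0)<\theta\le8\theta^2$. ∎

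**Proposition 3.** *Let $p\in(p_0,q)$ and $\eta\in(0,1)$. There is a block $B$ with*

$$Z(B)\le\eta,\qquad \mathbb E_W\Delta^2\ge1-\eta,\qquad |\mathbb E_W\Delta^r|\le\eta\ \text{ for all odd } r\ge1 .$$

*Proof.* Take the network of Proposition 2. Under $W$, let $\mu_1$ and $\mu_2$ be the first two moments of its $\Delta$, and let $d=\max|\Delta|<1$. Combining $K$ copies by minus operations gives a product $D$ with

$$|D|\le d^K,\qquad \mathbb E_WD=\mu_1^K,\qquad \mathbb E_WD^2=\mu_2^K.$$

The corresponding message is $\Lambda=2D+O(d^KD^2)$. Since $|\mu_1|<\mu_2$, as $K\to\infty$ we have

$$\mathbb E_W\Lambda=o(\mu_2^K),\qquad \mathbb E_W\Lambda^2=(4+o(1))\mu_2^K .$$

Fix $\kappa>0$ and add $\lceil\kappa^2/(4\mu_2^K)\rceil$ independent copies. The mean of the sum tends to $0$, its variance tends to $\kappa^2$, and the summands tend to zero uniformly. By the central limit theorem, the sum converges in distribution to $\kappa\xi$, where $\xi$ is standard normal.

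Now add $b$ further channel messages, where $Z(V)^b\le\eta/2$. By (2), the resulting networks have $Z\le\eta/2$, whatever $K$ and $\kappa$ are. Under $W$ they converge to $\Lambda_*=\kappa\xi+S$, where $S$ is independent of $\xi$ and $|S|\le ba$. Choose $\kappa$ so large that $\mathbb E\tanh^2(\Lambda_*/2)>1-\eta$ and

$$\sup_x\big|\mathbb P[\Lambda_*>x]-\mathbb P[\Lambda_*<-x]\big|\le\frac{2ba}{\kappa\sqrt{2\pi}}<\eta .$$

By Proposition 1 and a diagonal choice, there are blocks with $Z\le\eta$ whose messages converge to $\Lambda_*$ under $W$. The limit has a continuous distribution function, so the distribution functions converge uniformly. Some block therefore satisfies $\mathbb E_W\Delta^2\ge1-\eta$ and

$$|\mathbb P_W[\Delta>x]-\mathbb P_W[\Delta<-x]|\le\eta\quad\text{for all }x .$$

For odd $r$, integrating this bound against $rx^{r-1}\,dx$ on $[0,1]$ gives $|\mathbb E_W\Delta^r|\le\eta$. ∎

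*Proof of Theorem 2.* Choose $\eta\le1/4$ so small that $2\log_2\frac1{1-\eta}\le\gamma\log_2\frac1\eta$, and take $B$ from Proposition 3. Put $M=2^j$, and let $K=2^k$ be the least power of two with $\eta^K\le1/M$. For large $j$ we have $K\le2j/\log_2(1/\eta)\le j$. Consequently $(1-\eta)^K\ge M^{-\gamma}$.

By (2),

$$Z(C_j)\le\big(1-(1-\eta)^K\big)^M\le\exp(-M^{1-\gamma}).$$

Let $\Delta$ be the message of $B$, and let $A=\max|\Lambda(B)|$. The message $\Lambda(C_j)$ is a sum of $M$ independent copies of $\Lambda'=2\operatorname{artanh}(\Delta_1\cdots\Delta_K)$, and $|\Lambda'|\le A$. Expanding the inverse hyperbolic tangent gives

$$|\mathbb E_W\Lambda'|\le2\sum_{r\text{ odd}}\frac{|\mathbb E_W\Delta^r|^K}{r}\le\eta^{K-1}\cdot2\sum_{r\text{ odd}}\frac{(\max|\Delta|)^r}{r}\le\frac{A}{\eta M}.$$

Also $\mathbb E_W\Lambda'^2\ge4(1-\eta)^K\ge4M^{-\gamma}$. Thus $\Lambda(C_j)$ has bounded mean, bounded summands, and variance tending to infinity. The central limit theorem gives $\mathbb P_W[\Lambda(C_j)<0]\to1/2$. ∎

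### B. Larger Kernels

Puncturing can be avoided by building the block $B$ into the kernel.

**Theorem 3.** *Let $p\in(p_0,q)$, with $p_0$ as in Theorem 2. There is an invertible binary matrix $G$ with the following property. For every $R\in(0,I(V))$, consider the unpunctured polar code with kernel $G$ whose information set and SC decoder are designed for $V$. Its block error probability tends to $0$ over $V$ and to $1$ over $W$.*

*Proof.* We recall a result of Korada, Şaşoğlu and Urbanke [9]. The $i$-th partial distance of an invertible kernel is the Hamming distance from row $i$ to the span of the later rows. Suppose that the geometric mean $\bar D$ of these distances exceeds $1$. After $n$ levels, the fraction of synthetic channels of $V$ with $Z\le2^{-b^n}$ tends to $I(V)$ if $1<b<\bar D$, and to $0$ if $b>\bar D$.

Take $B=(s,P)$ from Theorem 2 with $\gamma=1/10$. Let $c$ be the row of Arıkan's matrix indexed by $s$. Let $U$ be the span of the later rows together with the unit vectors of the positions in $P$. Summing over those unit vectors removes the dependence on $y_P$, so

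$$L(B)=\frac{\sum_{x\in c+U}\prod_iV(y_i|x_i)}{\sum_{x\in U}\prod_iV(y_i|x_i)} .$$

Since $Z(B)<1$, we have $c\notin U$. Choose an invertible matrix $G_0$ whose last rows are $c$ followed by a basis of $U$. With no puncturing, the row $c$ of $G_0$ has exactly the message of $B$.

Let $G$ be block diagonal, with blocks $G_0$ and many copies of $F=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Its partial distances are those of its diagonal blocks. Those of $F$ are $1$ and $2$, so with enough copies $1<\bar D<3/2$. The quoted result and the union bound give reliability over $V$.

Let $j=\lfloor0.9n\rfloor$. Consider the indices that use the row $c$ at the first level, and then the rows of one fixed copy of $F$ in the order $-^k+^j\tau$. Here $\tau$ is an arbitrary string of length $n-1-k-j$, and this length tends to infinity. By Theorem 2 and (2), for large $n$ all these indices satisfy

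$$Z\le2^n\exp(-2^{0.9j})\le2^{-1.6^n}.$$

Only a vanishing fraction of indices meet this bound, so all of them are in the information set. Their messages are computed by (1) from the same $2^{|\tau|}$ independent copies of $\Lambda(C_j)$. By Lemma 1, the probability of correct decoding over $W$ tends to zero. ∎

### C. Limits of the Construction

We return to Arıkan's kernel. The next theorem limits both the range of $p$ and the number of punctures in Theorem 1.

**Theorem 4.**

*(a) If $p/(1-p)\le\theta^2$, then $Pe(B)\le Z(B)^2$ for every block $B$. In particular, $Pe(W,V,P,R)\le\sum_{s\in\mathcal A}Z(s,P)^2$ for every $P$.*

*(b) Suppose that $W$ and $V$ satisfy the unpunctured inequality proposed in [4], namely $Pe(s,\emptyset)\le Z(s,\emptyset)$ for all $s$. Then $Pe(W,V,P_N,R)\to0$ whenever $R<I(V)$ and $|P_N|\le N^{1/2-\epsilon}$ for some $\epsilon>0$.*

For part (a), we place an erasure recursion between the two channels, an idea used for matched decoders in [2] and [5, Sec. 6.3]. Under mismatch, an additional invariant is needed. For a message under $W$, define

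$$l=\mathbb E_WL,\qquad z=\frac{2l}{1+l},\qquad \Psi_\beta=\mathbb E_W\left[\frac{L\,\Delta}{1-\beta\Delta^2}\right]\quad(0\le\beta<1).$$

Call the message *admissible* if $\Psi_\beta\ge0$ for all $\beta\in[0,1)$. The following proposition is proved in the Appendix.

**Proposition 4.** *If two independent messages are admissible and have $l_1,l_2\le1$, then both outputs of (1) are admissible, and*

$$z^+\le z_1z_2,\qquad z^-\le z_1+z_2-z_1z_2 .$$

*Proof of Theorem 4.* (a) For a channel message, $\Psi_\beta$ has the sign of $(1-p)\theta-p/\theta$, which is nonnegative by assumption. Also

$$l=(1-p)\theta+\frac p\theta\le\frac{2\theta}{1+\theta^2},\qquad\text{so}\qquad z\le\frac{4\theta}{(1+\theta)^2}=Z(V)^2 .$$

A punctured position has $\Psi_\beta=0$ and $z=Z^2=1$. By Proposition 4 and (2), induction on the tree shows that every block is admissible and has $z\le Z^2$. Jensen's inequality then gives

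$$Pe(B)\le\mathbb E_W\frac{2L}{1+L}\le z\le Z(B)^2 .$$

(b) The punctured synthetic channel is obtained by summing the unpunctured one over $y_P$. Hence $L(s,P)$ is a weighted average of the values of $L(s,\emptyset)$ as $y_P$ varies.

If $L(s,P)\ge1$, then some value of $y_P$ gives $L(s,\emptyset)\ge1$. That value has probability at least $p^{|P|}$ under $W$. Therefore

$$Pe(s,P)\le2p^{-|P|}Pe(s,\emptyset)\le2p^{-|P|}Z(s,P).$$

Changing one received bit changes $L(s,\emptyset)$ by a factor of at most $\theta^{-2}$. So $L(s,P)\le\theta^{-2|P|}L(s,\emptyset)$, and $Z(s,P)\le\theta^{-|P|}Z(s,\emptyset)$.

Choose $\beta\in(0,1/2)$ with $\beta>1/2-\epsilon$. By (3) and the choice of $\mathcal A$, for large $N$ the first sum in (4) is at most $2(p\theta)^{-|P_N|}N2^{-N^\beta}$. This tends to zero. ∎

## IV. Discussions

Theorems 1 and 4(a) determine, up to a factor of eight, how much better the true BSC must be for the design bounds to survive arbitrary puncturing. They survive when $p/(1-p)\le\theta^2$, and they can fail completely when $8\theta^2<p/(1-p)<\theta$. For $q=0.01$, the first range includes all $p\le10^{-4}$, and the second includes all $p$ with $8.2\times10^{-4}\le p<10^{-2}$. By Theorem 4(b), the exponent $1/2$ in Theorem 1 cannot be lowered without also refuting the unpunctured inequality of [4].

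The failure is caused by the decoder alone. Since $V$ is degraded with respect to $W$, the same codes are reliable over $W$ when the decoder is told $p$.

The construction also limits the one-step method of [4]. Suppose that a condition on pairs of true and design channels implies $Pe\le Z$, and is preserved when the transformations combine any two pairs that satisfy it. If it holds for $(W,V)$, it holds for every network. The networks in the proof of Proposition 3 have $Z$ near $0$ and error probability near $1/2$. So no such condition holds for a pair of BSCs with $p_0<p<q$. In this range, a proof of robustness for unpunctured codes must use additional structure, such as the fact that the two inputs of each transformation have the same distribution.

Our puncturing patterns and kernels are built for the purpose and depend on $p$ and $q$. We make no claim about the patterns used in practice, or about information sets chosen with knowledge of both channels. For unpunctured codes with Arıkan's kernel, the range $\theta^2<p/(1-p)<\theta$ remains open.

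## V. Appendix

This appendix contains the proofs of Lemma 1 and Propositions 1 and 4.

*Proof of Lemma 1.* We use induction on $v$, the case $v=0$ being trivial. Fix the first $v-1$ signs, and let $\Lambda_1$ and $\Lambda_2$ be the results computed from the two halves of the inputs. The two choices of the last sign give $\Lambda_1\Lambda_2\ge0$ and $\Lambda_1+\Lambda_2\ge0$. Hence $\Lambda_1,\Lambda_2\ge0$. The induction hypothesis now applies to each half. ∎

*Proof of Proposition 1.* Temporarily allow *perfect* positions, which have $\Delta=1$. An entirely punctured subtree has $\Delta=0$ and is neutral for the plus operation. An entirely perfect subtree has $\Delta=1$ and is neutral for the minus operation.

We claim that every network of depth at most $t$ is realized exactly with the string $(+-)^t$. The case $t=0$ is clear. The induction step has three cases.

- If the last operation is plus, combine the two subnetworks at the plus level. Combine the result with a perfect subtree at the minus level.
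- If the last operation is minus, combine each subnetwork with a punctured subtree at the plus level. Combine the two results at the minus level.
- For a single channel message, use a neutral subtree at both levels.

Now prefix the string by $v$ plus signs, so that each position becomes a group of $2^v$ positions. Transmit one position of the group in place of an ordinary position, none in place of a punctured one, and all in place of a perfect one.

As $v\to\infty$, the last kind of group has $\Delta\to1$ in probability under both $W$ and $V$, since $p,q<1/2$. In terms of $\Delta$, the operations are $xy$ and $(x+y)/(1+xy)$. Both are continuous maps from $(-1,1]^2$ to $(-1,1]$, so the final messages converge in distribution. The parameter $Z=\mathbb E_V\sqrt{1-\Delta^2}$ converges as well. ∎

*Proof of Proposition 4.* All expectations are under $W$. Write $x=\Delta_1$, $y=\Delta_2$ and $\lambda(t)=(1-t)/(1+t)$. Then $L=\lambda(\Delta)$ and $\Delta=\lambda(L)$.

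*Admissibility after plus.* If $\beta=\tanh^2(c/2)$, then

$$\frac{2(1-\beta)\Delta}{1-\beta\Delta^2}=\tanh\frac{c+\Lambda}2-\tanh\frac{c-\Lambda}2 .$$

So admissibility says that

$$\mathbb E\Big[L\tanh\frac{c+\Lambda}2\Big]\ge\mathbb E\Big[L\tanh\frac{c-\Lambda}2\Big]\quad\text{for all real }c .$$

Since $L^+=L_1L_2$, we may condition on one message and apply this inequality to the other. Doing so twice replaces $\Lambda_1+\Lambda_2$ by $-\Lambda_1-\Lambda_2$, as required.

*Admissibility after minus.* The identity $2(1-xy)=(1-x)(1+y)+(1+x)(1-y)$ gives $2\Psi_\beta^-=\mathbb E[T(x,y)+T(y,x)]$, where

$$T(x,y)=\frac{x(1-x)\,y(1+y)}{(1+xy)(1-\beta x^2y^2)}=\frac{\lambda(x)}{1-\beta x^2y^2}\left[xy(1+y)+x^2y(1-y)\frac{1+y}{1+xy}\right].$$

By symmetry of the hypotheses, it suffices to prove $\mathbb ET(x,y)\ge0$. Define

$$f(y)=\mathbb E_x\frac{\lambda(x)x}{1-\beta x^2y^2},\qquad g(y)=\mathbb E_x\frac{\lambda(x)x^2}{1-\beta x^2y^2}.$$

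Both functions are nonnegative, the first by admissibility. For $x,y\in(-1,1)$,

$$y\,\frac{1+y}{1+xy}-y=\frac{y^2(1-x)}{1+xy}\ge0,\qquad y(1+y)-y\lambda(y)=\frac{y^2(3+y)}{1+y}\ge0 .$$

Together with $y(1-y)=\lambda(y)(y+y^2)$, these inequalities give

$$\mathbb E_xT(x,y)\ge\lambda(y)\big[yf(y)+(y+y^2)g(y)\big].$$

Moreover,

$$|f(y)-f(0)|=\beta y^2\left|\mathbb E_x\frac{\lambda(x)x^3}{1-\beta x^2y^2}\right|\le y^2g(y).$$

Hence $\mathbb E_xT(x,y)\ge\lambda(y)\,y\,[f(0)+g(y)]$. Averaging over $y$, with superscripts denoting the two inputs, we obtain

$$\mathbb ET(x,y)\ge\Psi_0^{(1)}\Psi_0^{(2)}+\mathbb E_x\big[\lambda(x)\,x^2\,\Psi^{(2)}_{\beta x^2}\big]\ge0 .$$

*The bound on $z^+$.* We have $l^+=l_1l_2$. The inequality $z^+\le z_1z_2$ then reduces to $(1-l_1)(1-l_2)\ge0$.

*The bound on $z^-$.* Let $\hat{\mathbb E}$ denote expectation after weighting the law of each input by $L_i/l_i$. The inputs remain independent under this weighting. The function $L\mapsto L\lambda(L)$ is concave, so admissibility and Jensen's inequality give

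$$0\le\hat{\mathbb E}\Delta_i=\Psi_0^{(i)}/l_i\le\lambda(l_i).$$

Since $L^-=\lambda(xy)$, and $\lambda$ is convex and decreasing,

$$\hat{\mathbb E}L^-\ge\lambda\big(\lambda(l_1)\lambda(l_2)\big)=\frac{l_1+l_2}{1+l_1l_2}=:l_* .$$

Taking expectations in the identity $L^-=L_1+L_2-L_1L_2L^-$ now gives

$$l^-=l_1+l_2-l_1l_2\,\hat{\mathbb E}L^-\le l_1+l_2-l_1l_2l_*=l_* .$$

Finally, $1-z=\lambda(l)$, so $1-z^-\ge\lambda(l_*)=(1-z_1)(1-z_2)$. ∎
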